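\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{range}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title[Size of semidefinite programs for the numerical radius]
{On the size of semidefinite programs for the numerical radius and its dual norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{15A60, 15A69, 14P10, 90C22}
\keywords{Numerical radius, dual norm, semidefinite extension degree, semidefinite extension complexity, tensor norms.}

\begin{abstract}
The known semidefinite programs for the numerical radius of an $n\times n$ complex matrix, and for its dual norm, use a hermitian matrix inequality of order $2n$. We give exact programs with $O(n^2\log n)$ inequalities of order $\lfloor 3n/2\rfloor+1$. For every $n\ge3$ this order is the least possible, however many inequalities and variables are allowed. For $n=2$ the least order is $3$. We also prove that the least possible sum of the orders is $2n$. For the spectral and nuclear norms of real $2\times m\times n$ tensors, where $m\le n$, we lower the order from $2(m+n)$ to $m+\min(m,\lfloor n/2\rfloor)+1$. This is optimal up to an additive constant, and exactly optimal for $n\ge 2m+2$.
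\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
For $\F\in\{\R,\C\}$ write $\rH_n(\F)$ for the selfadjoint matrices in $\F^{n\times n}$, and put $\rH_n=\rH_n(\C)$. The notation $A\succeq0$ means that $A$ is positive semidefinite. We use $\|\cdot\|$ for the Euclidean and operator norms, $\bi$ for $\sqrt{-1}$, and $[p]$ for $\{1,\ldots,p\}$. Throughout, $n\ge2$. The numerical radius of $C\in\C^{n\times n}$ and its dual norm are
\[
r(C)=\max_{\|x\|=1}|x^*Cx|,\qquad r^\vee(C)=\max_{r(F)\le1}\Re\tr F^*C.
\]
For $c\in\R$ and $X,Z\in\rH_n$ set
\[
M(c,Z,C)=\begin{bmatrix}cI+Z&C\\C^*&cI-Z\end{bmatrix},\qquad
N(X,C)=\begin{bmatrix}X&C\\C^*&X\end{bmatrix}.
\]
Friedland and Li \cite[Theorems 3.3 and 3.4]{FL} prove the semidefinite programming (SDP) characterizations
\begin{equation}\label{FLchar}
\begin{aligned}
r(C)&=\min\{c:\,M(c,Z,C)\succeq0\},\\
r^\vee(C)&=\min\{\tr X:\,N(X,C)\succeq0\},
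\end{aligned}
\end{equation}
which originate in the work of Ando \cite{And} and Mathias \cite{Mat}. They deduce that both norms are computable in polynomial time, and they apply this to real $2\times m\times n$ tensors.

Our purpose is to find how small the matrices in such characterizations can be. Let $\nu$ be a norm on a real Euclidean space. An \emph{SDP characterization of $\nu$ of type $(d_1,\ldots,d_p)$} is a description
\begin{equation}\label{lift}
\nu(v)\le1\iff \exists s\in\R^k:\ L_a(v,s)\succeq0\text{ for all }a\in[p],
\end{equation}
where the \emph{blocks} $L_a$ are affine maps into $\rH_{d_a}$. Affine equations in $(v,s)$ are also allowed, since they can be eliminated. Let $d(\nu)$ be the minimum of $\max_a d_a$ over all characterizations, and let $d_\R(\nu)$ be the same minimum with real symmetric blocks. The latter is Averkov's semidefinite extension degree of the unit ball \cite{Ave}.

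By \eqref{FLchar} we have $d(r)\le2n$. The lower bounds of Averkov and Saunderson \cite{Ave,Sau} for the positive semidefinite cone, applied to hermitian $C$, give $d(r)\ge n$. We know of no better bounds in the literature.

Our results are as follows. Let $d=\lfloor3n/2\rfloor+1$. Theorem \ref{upper} gives $p=O(n^2\log n)$ matrices $U_a\in\C^{2n\times d}$, independent of $C$, for which
\begin{equation}\label{newchar}
\begin{aligned}
r(C)&=\min\Big\{c:\,M(c,Z,C)=\sum_{a=1}^pU_aY_aU_a^*,\ Y_a\succeq0\Big\},\\
r^\vee(C)&=\min\{\tr X:\,U_a^*N(X,C)U_a\succeq0,\ a\in[p]\}.
\end{aligned}
\end{equation}
These matrices come from a random choice. For even $n$ there is also an explicit, but exponentially large, family of the same order: in the formula \eqref{FLchar} for $r^\vee(C)$, only the principal submatrices of $N(X,C)$ of order $3n/2+1$ need to be positive semidefinite.

Our main result, Theorem \ref{main}, says that this order cannot be lowered when $n\ge 3$:
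\begin{equation}\label{exact}
d(r)=d(r^\vee)=\begin{cases}\lfloor 3n/2\rfloor+1&\text{for }n\ge3,\\ 3&\text{for }n=2.\end{cases}
\end{equation}
Theorem \ref{total} shows that every characterization of either norm has $\sum_ad_a\ge2n$. Thus \eqref{newchar} minimizes the largest order for $n\ge3$, while \eqref{FLchar} minimizes the total order. We do not claim that the programs \eqref{newchar} can be solved faster than \eqref{FLchar}.

Section \ref{sec:appl} has two applications. The real form of \eqref{FLchar} used in \cite{FL} has order $4n$, and we show that $3n-11\le d_\R(r)\le3n+1$. We then prove the tensor bounds stated in the abstract.

The lower bound in \eqref{exact} has two proofs, according to the parity of $n$. For odd $n$ we apply Averkov's Ramsey argument to a rescaled limit. For even $n$ we differentiate a sum of squares along its zero set and keep the holomorphic part. The bound on the total order adapts a dimension count by which G.~Li and Shu \cite{LS} found the extension complexity of the Euclidean ball.

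\section{Semidefinite programs with blocks of bounded order}\label{sec:sdp}
\subsection{The factorization theorem}
The next lemma is a form of the theorem of Gouveia-Parrilo-Thomas \cite{GPT}. The use of semialgebraic factors and of their generic smoothness is due to Scheiderer \cite{Sch} and Fawzi \cite{Faw}. See \cite{BCR} for the standard facts on semialgebraic sets.

\begin{lemma}\label{fact}
For every norm $\nu$ we have $d(\nu)=d(\nu^\vee)$ and $d_\R(\nu)=d_\R(\nu^\vee)$. Suppose that $\nu$ or $\nu^\vee$ has a characterization of type $(d_1,\ldots,d_p)$, and put $d_0=1$. Then there are semialgebraic maps $P_a,Q_a$ with positive semidefinite values in $\rH_{d_a}$ such that
\begin{equation}\label{slack}
1-\langle v,w\rangle=\sum_{a=0}^p\tr P_a(v)Q_a(w)\quad\text{for }\nu(v)\le1,\ \nu^\vee(w)\le1.
\end{equation}
If the blocks are real, then $P_a,Q_a$ can be taken real.
\end{lemma}
\begin{proof}
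By symmetry we may assume \eqref{lift}. Let $\mathcal S$ be the set of feasible pairs $(v,s)$ and $\mathcal A$ its affine hull. The kernel of $L_a$ at a relative interior point of $\mathcal S$ lies in the kernel of $L_a$ at every point of $\mathcal S$, and hence of $\mathcal A$. Compress each $L_a$ to the orthogonal complement of this kernel. The resulting system is strictly feasible on $\mathcal A$. By strong duality, $\nu^\vee(w)\le1$ if and only if there are $Q_0,\ldots,Q_p\succeq0$ with
\[
1-\langle v,w\rangle=Q_0+\sum_{a=1}^p\tr L_a(v,s)Q_a\quad\text{on }\mathcal A.
\]
This is a characterization of $\nu^\vee$ of type $(1,d_1,\ldots,d_p)$. Choose $Q_a(w)$ and a feasible $s(v)$ semialgebraically, and set $P_0=1$ and $P_a(v)=L_a(v,s(v))$. The same argument works over $\R$.
\end{proof}

Observe that $\tr P_aQ_a$ is the sum of the squared moduli of the entries of $P_a^{1/2}Q_a^{1/2}$. Each entry is a sum of $d_a$ products of a function of $v$ and a function of $w$. Recall also that a semialgebraic map on a semialgebraic analytic manifold is analytic on a dense open subset. Here and below, analytic means real analytic.

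\subsection{Two conditions that force a large block}
The first condition combines the Ramsey argument of \cite{Ave} with the usual normalization of a factorization \cite{FGPRT}.

\begin{lemma}\label{ramsey}
Let $k\ge1$. Suppose that for each $\delta>0$, each $k$-element set $T\subset\N$ and each $t\in\N$ we are given points with $\nu(v_T(\delta))\le1$ and $\nu^\vee(w_t(\delta))\le1$. Assume that the limit
\[
\mu(T,t)=\lim_{\delta\to0}\delta^{-2}\big(1-\langle v_T(\delta),w_t(\delta)\rangle\big)
\]
exists, is finite, and vanishes exactly when $t\in T$. Then $d(\nu)\ge k+1$.
\end{lemma}
\begin{proof}
Suppose that \eqref{slack} holds with all $d_a\le k$. Fix $L\in\N$, and consider only $T\subset[L]$ and $t\in[L]$. For each $\delta$ and $a$ choose an invertible $W$ such that $\Pi=\sum_{t\in[L]}WQ_a(w_t)W^*$ is an orthogonal projection. Replace the factors by
\[
Q_{a,t}=WQ_a(w_t)W^*,\qquad P_{a,T}=\delta^{-2}\,\Pi (W^*)^{-1}P_a(v_T)W^{-1}\Pi.
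\]
Then $\|Q_{a,t}\|\le1$, and $\sum_a\tr P_{a,T}$ tends to $\sum_t\mu(T,t)$. Passing to the limit along a subsequence, we obtain positive semidefinite matrices with $\mu(T,t)=\sum_a\tr P_{a,T}Q_{a,t}$.

For $J\subset[L]$ let $R_a(J)=\sum_{t\in J}\ran Q_{a,t}$. If $L$ is large in terms of $k$ and $p$, Ramsey's theorem gives a set $S$ of size $k+1$ such that $\dim R_a(J)$ depends only on $a$ and $|J|$ for $J\subseteq S$. Write $S=T\cup\{t\}$ with $|T|=k$. For fixed $a$, the $k+2$ dimensions are nondecreasing in $|J|$ and lie in $\{0,\ldots,k\}$. Hence two consecutive ones agree, and $R_a(J\cup\{t\})=R_a(J)$ for some $J\subseteq T$. As $\mu(T,\cdot)$ vanishes on $T$, we get
\[
\ran Q_{a,t}\subseteq R_a(T)\subseteq\ker P_{a,T}.
\]
This holds for every $a$, so $\mu(T,t)=0$, a contradiction.
\end{proof}

\begin{lemma}\label{diff}
Let $\mathcal M,\mathcal N$ be analytic manifolds, and let $f:\mathcal M\times\mathcal N\to\C^\rho$ be analytic. Assume that $f(u_0,q_0)=0$, and that the differential of $f(u_0,\cdot)$ at $q_0$ is onto. Suppose that near $(u_0,q_0)$ there is a finite decomposition
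\begin{equation}\label{sos}
\|f\|^2=\sum_j|g_j|^2,\qquad g_j(u,q)=\sum_{i=1}^d\alpha_{ji}(u)\beta_{ji}(q),
\end{equation}
with complex valued analytic $\alpha_{ji},\beta_{ji}$. Let $\mathcal Z=\{q:f(u_0,q)=0\}$ and $0\ne e\in\C^\rho$.

Then there are analytic germs $a,b:\mathcal Z\to\C^\rho$ at $q_0$, with $a(q_0)^\top e\ne0$, such that the germs on $\mathcal Z$ of the form
\begin{equation}\label{germs}
a^\top\dot f+b^\top\overline{\dot f}
\end{equation}
span a complex space $\mathcal W$ of dimension at most $d-1$. Here $\dot f$ runs over the directional derivatives of $f$ in the variable $u$ at $u_0$. If all $\alpha_{ji},\beta_{ji}$ are real, one can take $b=\bar a$.
\end{lemma}
\begin{proof}
The components of $\Re f$ and $\Im f$ are part of an analytic coordinate system, and $g_j$ vanishes where $f$ does. Hence $g_j=a_j^\top f+b_j^\top\bar f$ with analytic $a_j,b_j$. If $g_j$ is real, averaging this identity with its conjugate gives $b_j=\bar a_j$. Comparing terms of second order in \eqref{sos}, we find that at $(u_0,q_0)$
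\[
\sum_j|a_j^\top e+b_j^\top\bar e|^2=\|e\|^2.
\]
So for some $j$ we have $a_j^\top e\ne0$ or $b_j^\top\bar e\ne0$ at this point. Replacing $g_j$ by $\bar g_j$ if necessary, assume the former. Let $a,b$ be the restrictions of $a_j,b_j$ to $\{u_0\}\times\mathcal Z$.

Let $\mathcal L$ be the span of the germs $\beta_{j1},\ldots,\beta_{jd}$. The germ $g_j(u_0,\cdot)\in\mathcal L$ has a nonzero differential at $q_0$ and vanishes on $\mathcal Z$. Therefore $\dim(\mathcal L|_{\mathcal Z})\le d-1$. Every derivative of $g_j$ in $u$ at $u_0$ belongs to $\mathcal L$, and its restriction to $\mathcal Z$ is \eqref{germs}.
\end{proof}

\section{Characterizations of $r(\cdot)$ and $r^\vee(\cdot)$ with smaller blocks}\label{sec:upper}
We first show that a positive semidefinite matrix whose trace is large compared to its norm splits into smaller blocks. Part (a) below bounds the factor width in the sense of \cite{BCPT}. Over $\R$ its dual form also follows from \cite{BDSS}. Random principal submatrices were used in \cite{BDMS} to approximate the positive semidefinite cone. Part (b) uses random subspaces to obtain exact decompositions.

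\begin{lemma}\label{split}
Let $\ell\ge2$, $\rho\in[\ell]$ and $d=\ell-\rho+1$.
\begin{enumerate}[{\rm(a)}]
\item If $G\in\rH_\ell(\F)$, $G\succeq0$ and $\tr G\ge\rho\|G\|$, then $G$ is a sum of positive semidefinite matrices over $\F$, each supported on a principal submatrix of order $d$.
\item There are $p=O(\ell^2\log\ell)$ matrices $U_a\in\C^{\ell\times d}$ with orthonormal columns such that every $G\in\rH_\ell$ with $G\succeq0$ and $\tr G\ge(\rho-\frac23)\|G\|$ has the form $\sum_aU_aY_aU_a^*$ with $Y_a\succeq0$. Independent Haar distributed $U_a$ have this property with probability at least $\frac12$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Scale $G\ne0$ so that $\tr G=\rho$. Then $\|G\|\le1$, so $G$ is a convex combination of orthogonal projections of rank $\rho$. It suffices to treat $G=VV^*$ with $V^*V=I_\rho$. Let $v_1,\ldots,v_\ell$ be the columns of $V^*$. For $J\subset[\ell]$ of size $\rho-1$ define $z_J\in\F^\rho$ by $z_J^*y=\det[(v_j)_{j\in J},y]$. The Cauchy-Binet formula gives
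\[
\sum_J|z_J^*y|^2=\det(I+yy^*)-\det I=\|y\|^2.
\]
Thus $\sum_Jz_Jz_J^*=I$ and $G=\sum_J(Vz_J)(Vz_J)^*$. For $j\in J$ the $j$th coordinate of $Vz_J$ is $v_j^*z_J=0$.

(b) The cone of the matrices $\sum_aU_aY_aU_a^*$ is closed, because the trace of such a matrix is $\sum_a\tr Y_a$. Call $\Phi\in\rH_\ell$ \emph{bad} if $\tr\Phi G<0$ for some $G$ as in (b). By separation, it suffices that for each bad $\Phi$ some $U_a$ belongs to
\[
\mathcal U_\Phi=\{U:\,U^*\Phi U\not\succeq0\}.
\]

We claim that $\mathcal U_\Phi$ has Haar measure at least $1/144$ for bad $\Phi$. Let $\mu_1\le\cdots\le\mu_\ell$ be the eigenvalues of $\Phi$. Scale $G$ so that $\tr G=\rho-\frac23$. Then $\|G\|\le1$, and
\begin{equation}\label{neg}
\mu_1+\cdots+\mu_{\rho-1}+\tfrac13\mu_\rho\le\tr\Phi G<0.
\end{equation}
Almost surely $\ran U$ meets the span of the first $\rho$ eigenvectors in a line. By unitary invariance this line is uniformly distributed in that span. So $\Phi$ is negative on it with probability $\Pr(\sum_{i\le\rho}\mu_i\xi_i<0)$, where the $\xi_i$ are independent exponential variables of mean $1$. If $\mu_\rho\le0$, this probability is $1$ by \eqref{neg}.

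Let $\mu_\rho>0$, and put $W=\sum_{i<\rho}\mu_i(\xi_i-1)$ and $\sigma^2=\mathbb EW^2$. Since $\mathbb E(\xi_i-1)^4=9$, we have $\mathbb EW^4\le9\sigma^4$. H\"older's inequality gives $\mathbb E|W|\ge\sigma/3$. As $\mathbb EW=0$,
\[
\sigma/6\le\mathbb E\max(-W,0)\le\sigma\Pr(W\le0)^{1/2}.
\]
Hence $\Pr(W\le0)\ge1/36$, which also holds if $\sigma=0$. The independent event $\xi_\rho\le\frac13$ has probability greater than $\frac14$. When both events occur, \eqref{neg} gives $\sum_{i\le\rho}\mu_i\xi_i<0$. This proves the claim.

Next we bound the VC dimension of the family $\{\mathcal U_\Phi\}$. By Warren's bound, $h$ real polynomials of degree at most $D$ in $v\le h$ variables have at most $(8\mathrm eDh/v)^v$ sign patterns \cite{GJ}. Whether $U\in\mathcal U_\Phi$ is determined by the signs of the coefficients of the characteristic polynomial of $U^*\Phi U$. These are at most $\ell$ polynomials of degree at most $\ell$ in the $\ell^2$ real coordinates of $\Phi$. If $s\ge\ell$ matrices are shattered, then $2^s\le(8\mathrm es)^{\ell^2}$. So the VC dimension is $O(\ell^2\log\ell)$.

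Finally, use the $\varepsilon$-net theorem \cite{BEHW}: for fixed $\varepsilon>0$ and a semialgebraic family of VC dimension at most $\Delta$, where $\Delta\ge1$, a sample of $O(\Delta)$ independent points meets all members of measure at least $\varepsilon$ with probability at least $\frac12$.
\end{proof}

\begin{theorem}\label{upper}
The characterizations \eqref{newchar} hold for all $C\in\C^{n\times n}$ with either of the following families $U_1,\ldots,U_p\in\C^{2n\times d}$:
\begin{enumerate}[{\rm(a)}]
\item all matrices formed by $d=\lceil3n/2\rceil+1$ columns of $I_{2n}$;
\item the matrices of Lemma \ref{split}(b) for $\ell=2n$ and $\rho=\lceil n/2\rceil$, for which $d=\lfloor3n/2\rfloor+1$ and $p=O(n^2\log n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $G=M(c,Z,C)\succeq0$. Its diagonal blocks are positive semidefinite and add up to $2cI$, so each has norm at most $2c$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Hence $\|G\|\le4c$, and
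\begin{equation}\label{trnorm}
\tr G=2nc\ge\frac n2\|G\|.
\end{equation}
Apply Lemma \ref{split}(a) with $\rho=\lfloor n/2\rfloor$, or Lemma \ref{split}(b) with $\rho=\lceil n/2\rceil$. In both cases $G=\sum_aU_aY_aU_a^*$ with $Y_a\succeq0$. Conversely, every such sum is positive semidefinite. The formula for $r(C)$ now follows from \eqref{FLchar}.

Suppose that $U_a^*N(X,C)U_a\succeq0$ for all $a$, and let $r(F)\le1$. By the first part, $M(1,Z,-F)=\sum_aU_aY_aU_a^*$ for some $Z$ and $Y_a\succeq0$. Thus
\[
0\le\tr N(X,C)M(1,Z,-F)=2\tr X-2\Re\tr F^*C.
\]
So $\tr X\ge r^\vee(C)$. A minimizer in \eqref{FLchar} is feasible and gives equality.
\end{proof}

For $n=2$ one can do better.
\begin{lemma}\label{two}
For $n=2$ the norm $r$ has a characterization of type $(3,3,3,3)$.
\end{lemma}
\begin{proof}
Write $C=c_0I+\sum_{j=1}^3c_j\sigma_j$, where the $\sigma_j$ are the Pauli matrices, and put $b_j=(\Re c_j,\Im c_j)^\top$. For unit $x$ the vectors $(x^*\sigma_jx)_{j=1}^3$ fill the unit sphere of $\R^3$. So $r(C)\le1$ if and only if $\|b_0+\sum_{j=1}^3u_jb_j\|\le1$ on the unit ball of $\R^3$. By the S-lemma \cite{BEFB}, this holds if and only if for some $\lambda$
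\[
\Big\|\sum_{j=0}^3u_jb_j\Big\|^2\le\sum_{j=0}^3\lambda_ju_j^2\ \text{ on }\R^4,\qquad \lambda_0=1-\lambda,\quad\lambda_1=\lambda_2=\lambda_3=\lambda.
\]
Equivalently, all $\lambda_j\ge0$, $b_j=0$ whenever $\lambda_j=0$, and $I_2-\sum_{\lambda_j>0}b_jb_j^\top/\lambda_j\succeq0$. This says that there are $Y_j\in\rH_2(\R)$ with
\[
\sum_{j=0}^3Y_j=I_2,\qquad\begin{bmatrix}Y_j&b_j\\b_j^\top&\lambda_j\end{bmatrix}\succeq0,\quad j=0,1,2,3.\qedhere
\]
\end{proof}

\section{The orders of the blocks are optimal}\label{sec:lower}
We use matrices in Ando's form $C=2A^*B$, where $A,B\in\C^{\rho\times n}$ and $A^*A+B^*B=I_n$. For $|\zeta|=1$ and $x\ne0$ let $F=\zeta xx^*/\|x\|^2$, so that $r^\vee(F)\le1$. Expanding the square gives
\begin{equation}\label{ident}
1-\Re\tr F^*C=\frac{\|(\zeta A-B)x\|^2}{\|x\|^2}.
\end{equation}
In particular, $r(C)\le1$.

\subsection{The largest block}
\begin{theorem}\label{main}
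The equalities \eqref{exact} hold.
\end{theorem}
\begin{proof}
Theorem \ref{upper} and Lemma \ref{two} give the upper bounds. By Lemma \ref{fact} it remains to bound $d(r)$ from below. For $t\in\N$ put $\zeta_t=\exp(\bi t)$. No two of these points are equal or antipodal.

\medskip\noindent
(1) \emph{Let $n=2m+1$ with $m\ge1$.} Take a unit vector $\kappa\in\C^2$ and $K\in\C^{2\times2m}$. For $x=(u,\xi)\in\C^{2m}\times\C$ put
\[
\begin{bmatrix}u'\\\eta\end{bmatrix}
=\exp\left(\delta\begin{bmatrix}0&-K^*\\K&0\end{bmatrix}\right)
\begin{bmatrix}u\\\xi\kappa\end{bmatrix},
\]
where $u'=(u_1',u_2')\in\C^m\times\C^m$ and $\eta\in\C^2$. Define $Ax=(u_1',\eta_1)$ and $Bx=(u_2',\eta_2)$. Since $x\mapsto(u',\eta)$ is an isometry, $A^*A+B^*B=I_n$.

For $|\zeta|=1$ take
\[
y=(\zeta^2,\zeta^5,\ldots,\zeta^{3m-1}),\qquad u=(y,\zeta y),\qquad x=(u,\delta).
\]
Note that $x$ does not depend on $\kappa$ or $K$. We have $u'=u+O(\delta^2)$ and $\eta=\delta(\kappa+Ku)+O(\delta^2)$. Hence
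\[
(\zeta A-B)x=\delta\,(0,q(\zeta))+O(\delta^2),\qquad q(\zeta)=(\zeta,-1)(\kappa+Ku).
\]
So \eqref{ident}, divided by $\delta^2$, tends to $|q(\zeta)|^2/(2m)$.

The vector $\kappa$ supplies the coefficients of $1$ and $\zeta$ in $q$. The matrix $K$ supplies arbitrary coefficients of $\zeta^2,\ldots,\zeta^{3m+1}$. Thus for $|T|=3m+1$ we can choose $\kappa,K$ so that $q$ is a nonzero multiple of $\prod_{t\in T}(\zeta-\zeta_t)$. Apply Lemma \ref{ramsey} with $v_T=2A^*B$, and with $w_t$ equal to $F$ at $\zeta=\zeta_t$. It gives $d(r)\ge3m+2=\lfloor3n/2\rfloor+1$.

\medskip\noindent
(2) \emph{Let $n=2$.} For $\kappa\in\C$ let $A,B$ be the rows of $\exp\big(\delta\left[\begin{smallmatrix}0&-\bar\kappa\\\kappa&0\end{smallmatrix}\right]\big)$, and take $x=(1,(1-\delta)\zeta)$. Then
\[
(\zeta A-B)x=\delta\zeta\big(1-2\Re(\bar\kappa\zeta)\big)+O(\delta^2).
\]
The line $2\Re(\bar\kappa\zeta)=1$ can be made to pass through any two of the $\zeta_t$, and it then contains no third one. Lemma \ref{ramsey} gives $d(r)\ge3$.

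\medskip\noindent
(3) \emph{Let $n=2m$ with $m\ge2$.} Suppose that all blocks of a characterization have order at most $d$. Let $\mathcal M$ be the group of unitary matrices $V=\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]$, where $A,B\in\C^{m\times n}$. Put
\[
\mathcal N=\{(\zeta,x):|\zeta|=1,\ x\in\C^n\setminus\{0\}\},\qquad f(V,\zeta,x)=[\zeta I_m,\,-I_m]Vx.
\]
By \eqref{slack} and \eqref{ident}, $\|f\|^2$ has a decomposition \eqref{sos}. Its factors are analytic on dense open subsets of $\mathcal M$ and $\mathcal N$.

The zeros of $f$ are given by $x=V^{-1}(y,\zeta y)$ with $y\in\C^m\setminus\{0\}$. The projections of this zero set to $\mathcal M$ and to $\mathcal N$ are open maps. Hence there is a zero $(V_0,\zeta_0,x_0)$ near which all factors are analytic. The substitution $(V,x)\mapsto(VV_0^{-1},V_0x)$ preserves $f$ and the form of \eqref{sos}, so we may assume that $V_0=I$. The differential of $f$ in $x$ is onto, and
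\[
\mathcal Z=\{(\zeta,x):\,x=(y,\zeta y)\},\qquad x_0=(y_0,\zeta_0y_0).
\]
Since $m\ge2$, there is $e\ne0$ with $y_0^*e=0$. Let $a,b,\mathcal W$ be given by Lemma \ref{diff} for this $e$.

For skew-hermitian $\Omega$, the derivative along $V=\exp(\tau\Omega)$ is $\dot f=[\zeta I,-I]\Omega x$. The germ \eqref{germs} then equals
\[
h_\Omega=a^\top[\zeta I,\,-I]\,\Omega x-x^*\Omega\begin{bmatrix}\bar\zeta b\\-b\end{bmatrix}.
\]
This expression is complex linear in $\Omega$, and the skew-hermitian matrices span $\C^{n\times n}$ over $\C$. So $h_\Omega\in\mathcal W$ for every $\Omega\in\C^{n\times n}$. Take $\Omega=EK$, where $E=\left[\begin{smallmatrix}e&0\\0&e\end{smallmatrix}\right]\in\C^{n\times2}$ and $K\in\C^{2\times n}$. Then
\begin{equation}\label{hEK}
h_{EK}=(a^\top e)\,k(\zeta)y-(y^*e)\,(1,\bar\zeta)K\begin{bmatrix}\bar\zeta b\\-b\end{bmatrix},
\qquad k(\zeta)=(\zeta,-1)K\begin{bmatrix}I\\\zeta I\end{bmatrix}.
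\end{equation}
As $K$ varies, $k$ runs over all rows of $m$ polynomials of degree at most $2$.

Write $\zeta=\zeta_0\exp(\bi\theta)$. An analytic germ on $\mathcal Z$ is a convergent power series in $\theta$, $y-y_0$ and $\bar y-\bar y_0$. Let $\pi$ delete all terms that contain a coordinate of $\bar y-\bar y_0$. Then $\pi$ is a homomorphism of $\C$-algebras that fixes $\zeta$ and $y$, and $\pi(y^*e)=y_0^*e=0$. Therefore
\[
\pi(h_{EK})=\pi(a^\top e)\,k(\zeta)y.
\]
The series $\pi(a^\top e)$ has a nonzero constant term. The $3m$ germs $\zeta^jy_i$, where $0\le j\le2$ and $i\in[m]$, are linearly independent. We conclude that $d-1\ge\dim\mathcal W\ge3m$.
\end{proof}

\subsection{The total order}
As in \cite{LS}, we compare the dimension of a family of boundary points with the dimension of a Grassmannian.

\begin{theorem}\label{total}
Every characterization of $r$ or $r^\vee$ of type $(d_1,\ldots,d_p)$ satisfies $\sum_ad_a^2\ge4n^2-2n$. For both norms the minimum of $\sum_ad_a$ is $2n$.
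\end{theorem}
\begin{proof}
Let $T_0=\diag(\zeta_1,\ldots,\zeta_n)$. Since no two of the $\zeta_j$ are antipodal, the map $G\mapsto G+T_0^*GT_0$ is invertible on $\rH_n$. It sends $I/2$ to $I$. So for $T$ in a small ball around $T_0$, the equation $G+T^*GT=I$ has a unique hermitian solution, and this solution is positive definite.

Let $\mathcal X$ be the set of $T$ in this ball whose eigenvalues all have modulus $1$. The $n$ simple eigenvalues are part of a local holomorphic coordinate system. Hence $\mathcal X$ is a semialgebraic set of dimension $2n^2-n$.

For $T\in\mathcal X$ take $A=G^{1/2}$, $B=G^{1/2}T$ and $C_T=2GT$. Then \eqref{ident} vanishes exactly when $Tx=\zeta x$. As $T$ is diagonalizable with unimodular eigenvalues, these zeros determine $T$. By \eqref{slack}, the zeros are determined by the subspaces $\ran P_a(C_T)$. Thus the semialgebraic map
\[
T\mapsto\big(\ran P_a(C_T)\big)_{a=0}^p
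\]
is injective on $\mathcal X$. The $j$-dimensional subspaces of $\C^{d}$ form a manifold of real dimension $2j(d-j)\le d^2/2$, and this dimension is $0$ for $d_0=1$. So $2n^2-n\le\sum_{a=1}^pd_a^2/2$. Since $4n^2-2n>(2n-1)^2$, we get $\sum_ad_a\ge2n$. The characterizations \eqref{FLchar} attain this value.
\end{proof}

\section{Applications}\label{sec:appl}
\subsection{Programs with real symmetric blocks}
\begin{theorem}\label{real}
We have $3n-11\le d_\R(r)=d_\R(r^\vee)\le3n+1$.
\end{theorem}
\begin{proof}
Let $\hat G=\left[\begin{smallmatrix}\Re G&-\Im G\\\Im G&\Re G\end{smallmatrix}\right]\in\rH_{4n}(\R)$ be the real form of $G=M(c,Z,C)$. Then $G\succeq0$ if and only if $\hat G\succeq0$, and in that case $\tr\hat G\ge n\|\hat G\|$ by \eqref{trnorm}. Lemma \ref{split}(a) with $\ell=4n$ and $\rho=n$ gives the upper bound.

Let $n=2m\ge4$, and assume that the blocks are real and of order at most $d$. Follow part (3) of the proof of Theorem \ref{main}, now with $b=\bar a$. Take $\Omega=EK-K^*E^*$, and restrict to $y\in e^\perp$, where $E^*x=0$. There
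\[
h_\Omega=2\Re\big((a^\top e)\,k(\zeta)y\big),
\]
with $k$ as in \eqref{hEK}. Viewed as polynomials whose values are linear forms on $e^\perp$, the $k$ form a real space of dimension $6(m-1)$.

Let $\mathcal K$ be the subspace of those $k$ for which this germ vanishes. Fix $\zeta$ near $\zeta_0$, and let $k,k'\in\mathcal K$ with $k'(\zeta)\ne0$. The quotient $k(\zeta)y/k'(\zeta)y$ is holomorphic and real on an open subset of $e^\perp$, so it is constant. Hence $\{k(\zeta):k\in\mathcal K\}$ has real dimension at most $1$. Evaluation at three distinct points $\zeta$ is injective, so $\dim\mathcal K\le3$. Thus $d-1\ge6(m-1)-3$, that is, $d\ge3n-8$.

For odd $n\ge5$ restrict to the matrices $C\oplus0$ with $C$ of order $n-1$. For $n\le3$ the lower bound is trivial.
\end{proof}

\subsection{The spectral and nuclear norms of real $2\times m\times n$ tensors}
Let $\cT=[t_{ijk}]\in\R^2\otimes\R^m\otimes\R^n$ have slices $F_1,F_2\in\R^{m\times n}$. Its spectral norm $\|\cT\|_\sigma$ is the maximum of $\cT(x,y,z)=\sum t_{ijk}x_iy_jz_k$ over real unit vectors. The nuclear norm is the dual norm. By \cite[Theorem 5.3]{FL},
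\[
\|\cT\|_\sigma=r(C),\qquad C=\begin{bmatrix}0&T\\T^\top&0\end{bmatrix},\quad T=F_1+\bi F_2.
\]
Together with \eqref{FLchar}, this gives a block of order $2(m+n)$. Let $d(m,n)$ be the common value of $d(\cdot)$ for the two tensor norms.

\begin{theorem}\label{tensor}
Let $2\le m\le n$ and $D=m+\min(m,\lfloor n/2\rfloor)+1$. Both tensor norms have characterizations with $O(n^2\log n)$ blocks of order at most $D$. If $n\ge4$, then $D-3\le d(m,n)\le D$. If $n\ge2m+2$, then $d(m,n)=D=2m+1$.
\end{theorem}

The proof starts by halving the order of the single block.
\begin{lemma}\label{half}
We have $\|\cT\|_\sigma\le1$ if and only if there are real skew-symmetric matrices $K,L$ such that
\[
G=\begin{bmatrix}I_m+\bi K&T\\T^*&I_n+\bi L\end{bmatrix}\succeq0.
\]
\end{lemma}
\begin{proof}
Let $R=\diag(I_m,-I_n)$. The set of $Z$ with $M(1,Z,C)\succeq0$ is convex. Conjugation by $\diag(R,-R)$ shows that it is invariant under $Z\mapsto RZR$. Since $C^\top=C$, transposing and then exchanging the two blocks shows that it is invariant under $Z\mapsto-Z^\top$. These involutions commute. By averaging, the set is nonempty if and only if it contains some $Z=\diag(\bi K,-\bi L)$. For such $Z$ the matrix $M(1,Z,C)$ is permutationally similar to $G\oplus\bar G$.
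\end{proof}

\begin{proof}[Proof of Theorem \ref{tensor}]
By the proof of Lemma \ref{fact}, it suffices to treat the spectral norm.

Let $G\succeq0$ be as in Lemma \ref{half}. As $\bar G\succeq0$ too, the diagonal blocks of $G$ have norm at most $2$. Multiply the first $m$ rows and columns by $\tau=(3n)^{-1/2}$. The resulting matrix $G'$ has trace at least $n$ and norm at most $2(1+\tau^2)$. So
\[
\tr G'\ge\Big(\frac n2-\frac16\Big)\|G'\|\ge\Big(\Big\lceil\frac n2\Big\rceil-\frac23\Big)\|G'\|.
\]
Lemma \ref{split}(b) yields $O(n^2\log n)$ blocks of order $m+\lfloor n/2\rfloor+1$.

Next let $t_k=(t_{ijk})_{i,j}\in\R^{2m}$. Then $\|\cT\|_\sigma\le1$ if and only if the biquadratic form $\|x\|^2\|y\|^2-\sum_k(t_k^\top(x\otimes y))^2$ is nonnegative. By Calder\'on's theorem \cite{Cal}, a nonnegative biquadratic form on $\R^2\times\R^m$ is a sum of squares of bilinear forms. The Gram matrices of $\|x\|^2\|y\|^2$ are $\left[\begin{smallmatrix}I&K\\-K&I\end{smallmatrix}\right]$ with $K$ real skew-symmetric. Hence $\|\cT\|_\sigma\le1$ if and only if for some such $K$ and some $Y_k\in\rH_{2m}(\R)$
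\[
\sum_{k=1}^nY_k=\begin{bmatrix}I&K\\-K&I\end{bmatrix},\qquad
\begin{bmatrix}Y_k&t_k\\t_k^\top&1\end{bmatrix}\succeq0,\quad k\in[n].
\]
These are $n$ blocks of order $2m+1$. This completes the upper bound.

For the lower bound, first let $n=2\rho\ge4$, and suppose that all blocks have order at most $d$. Let $\mathcal M$ consist of the pairs $A\in\C^{\rho\times m}$, $B\in\C^{\rho\times n}$ that act isometrically on real vectors. Let $\mathcal N$ consist of the triples $(\zeta,y,z)$, where $\zeta=x_1+\bi x_2$ has modulus $1$ and $y\in\R^m$, $z\in\R^n$ are nonzero. The tensor $\cT(x,y,z)=\Re\big(\zeta(Bz)^*Ay\big)$ has spectral norm at most $1$. With $f=\zeta Ay-Bz$, $\hat y=y/\|y\|$ and $\hat z=z/\|z\|$, we have
\[
\|f\|^2=(\|y\|-\|z\|)^2+2\|y\|\|z\|\big(1-\cT(x,\hat y,\hat z)\big).
\]
So \eqref{slack} gives a decomposition \eqref{sos}. The differential of $f$ in $z$ is onto, since $B:\R^n\to\C^\rho$ is bijective.

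Choose a zero of $f$ at which $A$ has complex rank $\min(m,\rho)$ and the factors that depend on $(A,B)$ are analytic. For $|\omega|=1$ and orthogonal $O_1,O_2$, the map
\[
(A,B,\zeta,y,z)\mapsto(\bar\omega AO_1^\top,BO_2^\top,\omega\zeta,O_1y,O_2z)
\]
preserves $f$. Such maps close to the identity keep both conditions and move $(\zeta,\hat y,\hat z)$ to any nearby triple. We may therefore assume that all factors are analytic near the chosen zero $(A,B,\zeta_0,y_0,z_0)$.

The set $\mathcal Z$ has coordinates $(\zeta,y)$, and on it $Bz=\zeta w$, where $w=Ay$. Choose $e\ne0$ orthogonal to $Ay_0$. If $\rho>m$, choose it with $A^*e=0$. Let $a,b,\mathcal W$ be given by Lemma \ref{diff}.

For skew-hermitian $S$ and complex skew-symmetric $R$, the maps $w\mapsto Sw$ and $w\mapsto R\bar w$ generate rotations of the real space $\C^\rho$. Rotating $A$ or $B$ gives the derivatives $\dot f=\zeta Sw$, $\dot f=\zeta R\bar w$ and $\dot f=-\bar\zeta R\bar w$. Take complex linear combinations of the germs \eqref{germs}, using both $R$ and $\bi R$. We find that $\mathcal W$ contains
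\[
\zeta a^\top Sw-\bar\zeta w^*Sb,\qquad\zeta a^\top R\bar w,\qquad\bar\zeta a^\top R\bar w
\]
for all $S\in\C^{\rho\times\rho}$ and all skew-symmetric $R$. Put $S=ek^\top$ and $R=ek^\top-ke^\top$ with $k\in\C^\rho$.

Extend these germs holomorphically in $y$, and restrict them to the subspace $H=\{y\in\C^m:y^\top A^*e=0\}$, which contains $y_0$. The extension of $w^*e$ vanishes on $H$. So the germs become the unit $a^\top e$ times
\[
\zeta k^\top Ay,\qquad\zeta k^\top\bar Ay,\qquad\bar\zeta k^\top\bar Ay.
\]
Since $A$ is injective on $\R^m$, the rows of $A$ and $\bar A$ together span all linear forms on $\C^m$. If $H$ has codimension $\epsilon\in\{0,1\}$, it follows that
\[
d-1\ge(m-\epsilon)+(\min(m,\rho)-\epsilon).
\]
Hence $d\ge D-2$. If $\rho>m$, then $\epsilon=0$ and $d\ge D$.

For odd $n\ge5$ restrict to the tensors of format $2\times\min(m,n-1)\times(n-1)$. This lowers $D$ by $1$ if $m=n$, and leaves it unchanged otherwise. It also preserves the condition $n\ge2m+2$.
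\end{proof}

The exact values of $d_\R(r)$, and of $d(m,n)$ for $n<2m+2$, are not determined here.

\begin{thebibliography}{99}
\bibitem{And} T. Ando, Structure of operators with numerical radius one, \emph{Acta Sci. Math. (Szeged)} 34 (1973), 11--15.
\bibitem{Ave} G. Averkov, Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization, \emph{SIAM J. Appl. Algebra Geom.} 3 (2019), 128--151.
\bibitem{BDMS} G. Blekherman, S. S. Dey, M. Molinaro and S. Sun, Sparse PSD approximation of the PSD cone, \emph{Math. Program.} 191 (2022), 981--1004.
\bibitem{BDSS} G. Blekherman, S. S. Dey, K. Shu and S. Sun, Hyperbolic relaxation of $k$-locally positive semidefinite matrices, arXiv:2012.04031.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, Learnability and the Vapnik-Chervonenkis dimension, \emph{J. ACM} 36 (1989), 929--965.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, Berlin, 1998.
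\bibitem{BCPT} E. G. Boman, D. Chen, O. Parekh and S. Toledo, On factor width and symmetric $H$-matrices, \emph{Linear Algebra Appl.} 405 (2005), 239--248.
\bibitem{BEFB} S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}, SIAM, Philadelphia, 1994.
\bibitem{Cal} A. P. Calder\'on, A note on biquadratic forms, \emph{Linear Algebra Appl.} 7 (1973), 175--177.
\bibitem{Faw} H. Fawzi, The set of separable states has no finite semidefinite representation except in dimension $3\times2$, arXiv:1905.02575.
\bibitem{FGPRT} H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson and R. R. Thomas, Positive semidefinite rank, \emph{Math. Program.} 153 (2015), 133--177.
\bibitem{FL} S. Friedland and C.-K. Li, On semidefinite programming characterizations of the numerical radius and its dual norm, arXiv:2308.07287.
\bibitem{GJ} P. W. Goldberg and M. R. Jerrum, Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers, \emph{Machine Learning} 18 (1995), 131--148.
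\bibitem{GPT} J. Gouveia, P. A. Parrilo and R. R. Thomas, Lifts of convex sets and cone factorizations, \emph{Math. Oper. Res.} 38 (2013), 248--264.
\bibitem{LS} G. Li and K. Shu, Bounds on the semidefinite programming complexity of the Euclidean ball, arXiv:2609.21089.
\bibitem{Mat} R. Mathias, Matrix completions, norms and Hadamard products, \emph{Proc. Amer. Math. Soc.} 117 (1993), 905--918.
\bibitem{Sau} J. Saunderson, Limitations on the expressive power of convex cones without long chains of faces, \emph{SIAM J. Optim.} 30 (2020), 1033--1047.
\bibitem{Sch} C. Scheiderer, Spectrahedral shadows, \emph{SIAM J. Appl. Algebra Geom.} 2 (2018), 26--44.
\end{thebibliography}
\end{document}
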